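# SEMISMOOTHNESS AND POLYHEDRAL APPROXIMATION OF SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A closed subset of $\mathbb R^n$ which is semismooth* at each of its points is shown to be a limit of inscribed polyhedra whose secants are close to its secants and whose limiting normal cones converge graphically to its own. No Lipschitz assumption is needed. If the set is semialgebraic, subanalytic or definable in an o-minimal structure, the polyhedra can moreover be carried onto it by homeomorphisms of $\mathbb R^n$ tending uniformly to the identity. Without semismoothness, such polyhedra may fail to exist even for the graph of a bi-Lipschitz map between compact manifolds.

**Key words:** *approximate straightness, metric regularity, normal cone, polyhedron, semismoothness, stratification, triangulation*

**Mathematics Subject Classification:** *49J52, 49J53, 32B25, 58A35*

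## 1 Introduction

Semismoothness ([17, 19]) is the property which allows Newton's method to treat a nonsmooth problem as though it were piecewise linear. Ngai and Penot [18] freed it from the Lipschitz assumption, with indicator functions and value functions in view. They also related it to *approximate straightness*, that is, to being almost affine along the rays issued from a point. For sets and multimappings the notion now in use is the semismoothness* of Gfrerer and Outrata ([8, 9]; see also [12]). It is enjoyed by the tame objects of optimization (see [3] for functions).

All these conditions concern one point at a time, on a neighborhood whose size may depend arbitrarily on that point. We ask whether they have a global counterpart: can a semismooth object be replaced by a polyhedral one without losing its first order information?

That information is of two kinds. Normals govern stationarity and metric regularity, while secants govern uniqueness of solutions. Either kind is easy to preserve alone. A discrete net in the set has the right secants, but every vector is normal to it. A tubular neighborhood has the right normals, but it has secants in every direction. Nor is it enough to inscribe small simplices, as Schwarz's lantern shows for a cylinder.

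In Theorem 4.3 we prove that a closed subset of $\mathbb R^n$ which is semismooth* at every point has inscribed polyhedra approximating both its secants and its normals. In Theorem 5.4 we prove that, when the set has a Whitney–Verdier stratification, these polyhedra are also homeomorphic to it, through homeomorphisms of $\mathbb R^n$ close to the identity. Both results thus apply to every closed semialgebraic, subanalytic or definable set, whatever its singularities. In Section 6 we deduce that the modulus of metric regularity of a semismooth* multimapping is recovered from polyhedral multimappings, and we show that Lipschitz behavior cannot replace semismoothness. The results are finite dimensional, and they give no bound on the number of simplices.

For smooth manifolds, approximation by secant polyhedra is classical ([24]). The triangulation theorems for singular sets ([10, 15]) produce curved simplices, and do not compare the set with the straight polyhedron spanned by the vertices. One cannot simply perturb a bi-Lipschitz parametrization, since a cusp is not bi-Lipschitz equivalent to any polyhedron. Homeomorphic inscribed meshes are obtained in [5] for piecewise smooth complexes in $\mathbb R^3$. Convergence of normals alone is studied in [2, 6] by means of approximating sets with nonempty interior. The recent preprint [25] provides piecewise linear structures on manifolds with delta-convex transition maps. To our knowledge, our two theorems are new even for semialgebraic sets of arbitrary dimension.

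The main tool is a triangulation of $\mathbb R^n$ adapted to an arbitrary positive function, with estimates depending only on $n$. Its construction combines the selection procedure of Besicovitch's covering theorem ([16]), power diagrams ([1]), and the idea of [4] that flat simplices can be avoided by a choice of weights. An inequality of the type introduced in [18] then controls interpolation on every simplex. The topological part uses dual cells, as in [7], and Verdier's rugose vector fields ([23]).

## 2 Preliminaries

Throughout, $X=\mathbb R^n$ has its Euclidean structure and is identified with $X\times\{0\}\subset\mathbb R^{n+1}$. Open and closed balls are written $B(x,r)$ and $B[x,r]$. The letter $S$ denotes a nonempty closed subset of $X$, and $d_S=d(\cdot,S)$ is its distance function. A *polyhedron* is the union of a locally finite family of simplices. It is *inscribed* in $S$ if their vertices belong to $S$. A *gauge* is an arbitrary function $\delta:X\to(0,\infty)$.

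The Fréchet normal cone $N^-(S,x)$ at $x\in S$ consists of the vectors $x^*$ such that $\langle x^*,w-x\rangle\le o(\|w-x\|)$ for $w\in S$. Closing the graph of $N^-(S,\cdot)$ gives the graph of the *limiting normal cone* $N(S,\cdot)$. If $w$ is a nearest point of $S$ to $q$, the nonnegative multiples of $q-w$ belong to $N^-(S,w)$. These *proximal normals* are dense in the graph of $N(S,\cdot)$ ([20, 6.18]). The *paratingent cone* $\operatorname{Ptg}(S,x)$ is the set of limits of sequences $\theta_k(w_k-w_k')$ with $\theta_k>0$ and $w_k,w_k'\to x$ in $S$. When $S$ is a graph, $N$ and $\operatorname{Ptg}$ define the coderivative and the strict derivative respectively.

We omit the asterisk of [8] from now on.

**Definition 2.1.** The set $S$ is semismooth if for every $v\in S$ and $\varepsilon>0$ there is $\delta>0$ such that
$$|\langle x^*,x-v\rangle|\le\varepsilon\|x^*\|\,\|x-v\|\qquad\forall x\in S\cap B(v,\delta),\ x^*\in N^-(S,x).$$

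Closed convex sets, closed $C^1$ submanifolds and graphs of semismooth locally Lipschitzian maps are semismooth (see [8, 9]), and the class is stable under finite unions.

It also contains the epigraph of any continuous function $f:X\to\mathbb R$ which is everywhere semismooth in the sense of [18] for the Fréchet subdifferential $\partial^-$. Indeed, [18, Lemma 3.7] and the compactness of the unit sphere give $f(x)-f(v)-\langle x^*,x-v\rangle=o(\|x-v\|)$ for $x^*\in\partial^-f(x)$, and the horizontal normals to an epigraph are limits of nonhorizontal ones ([20, Thm 8.9]).

**Definition 2.2.** Given $\eta>0$, a polyhedron $P$ is an $\eta$-model of $S$ if the following conditions hold.

(M1) One has $d_S\le\eta$ on $P$ and $d_P\le\eta$ on $S$.

(M2) For distinct $x,x'\in P$ there are $w\in S\cap B[x,\eta]$, $w'\in S\cap B[x',\eta]$ and $\theta>0$ such that
$$\|x-x'-\theta(w-w')\|\le\eta\|x-x'\|.$$

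(M3) For $x\in P$ and a unit vector $x^*\in N^-(P,x)$ there are $w\in S\cap B[x,\eta]$ and a unit vector $w^*\in N^-(S,w)$ such that $\|w^*-x^*\|\le\eta$.

Limits of sets are taken in the sense of Painlevé and Kuratowski.

**Lemma 2.3.** *If $P_k$ is an $\eta_k$-model of $S$ and $\eta_k\to0$, then*
$$\lim_k\operatorname{gph}N(P_k,\cdot)=\operatorname{gph}N(S,\cdot),\qquad \limsup_k\operatorname{gph}\operatorname{Ptg}(P_k,\cdot)\subset\operatorname{gph}\operatorname{Ptg}(S,\cdot).$$

*Proof.* For the upper limits, approximate limiting normals of $P_k$ by Fréchet normals and paratingent vectors by multiples of secants, and apply (M1)–(M3).

Since a lower limit is closed, it remains to approximate a proximal normal $x^*$ to $S$ at $x$. For a small $t>0$, the only nearest point of $S$ to $q:=x+tx^*$ is $x$. By (M1), nearest points $x_k$ of $P_k$ to $q$ converge to $x$. The vectors $(q-x_k)/t\in N^-(P_k,x_k)$ then converge to $x^*$. □

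## 3 Triangulations Subordinate to a Gauge

A gauge need not have any continuity, so neighboring balls in the next covering may have radii of very different sizes. The constants do not depend on these ratios.

**Lemma 3.1.** *There are constants $\gamma\in(0,1/20)$ and $C\ge1$, depending only on $n$, such that for every gauge $\delta$ there is a locally finite covering of $X$ by balls $B_i=B(v_i,r_i)$, $i\ge1$, with $r_i\le\delta(v_i)$, $r_i\to0$, and the following property.*

(T) *If $z\in\mathbb R^{n+1}$ and $J$ is a finite set of indices with $\big|\|z-v_j\|-r_j\big|\le\gamma\min_{i\in J}r_i$ for all $j\in J$, then the vectors $u_j:=(z-v_j)/r_j$ satisfy*
$$\sum_{j\in J}|\alpha_j|\le C\Big\|\sum_{j\in J}\alpha_ju_j\Big\|\qquad\forall\alpha\in\mathbb R^J.$$

*Proof.* We may assume $\delta(x)\le(1+\|x\|)^{-1}$.

*Choice of the centers.* Given $B_1,\dots,B_{k-1}$, let $M_k$ be the supremum of $\delta$ outside their union, and choose $v_k$ outside this union with $\delta(v_k)\ge0.9M_k$. The radius $r_k$ will be chosen in $[0.8M_k,0.9M_k]$. Since $(M_k)$ is nonincreasing, for $i<j$ we have
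$$\|v_i-v_j\|\ge r_i\ge0.8M_j,\qquad r_j\le\tfrac98r_i.\tag{3.1}$$

If $(M_k)$ were bounded away from $0$, the centers would form a bounded, uniformly separated sequence, which is impossible. Hence $M_k\to0$, and each $x$ is covered as soon as $M_k<\delta(x)$. Any ball $B[0,R+1]$ is covered after finitely many steps, and the later balls miss $B[0,R]$. Thus the covering is locally finite.

The set $I_k:=\{i<k:\|v_i-v_k\|\le r_i+M_k\}$ has at most $N$ elements, where $N$ depends only on $n$. To see this, note first that the centers within $10M_k$ of $v_k$ are $0.8M_k$-separated, so that their number is bounded. Let $i<j$ be two of the other indices in $I_k$, and put $b_i=\|v_i-v_k\|$, $b_j=\|v_j-v_k\|$. By (3.1),
$$\|v_i-v_j\|\ge b_i-M_k,\qquad b_j\le\tfrac98r_i+M_k\le\big(\tfrac98+\tfrac1{10}\big)b_i.$$
The cosine of the angle between $v_i-v_k$ and $v_j-v_k$ is therefore at most $b_j/(2b_i)+M_k/b_j<3/4$. This bounds the number of these indices too.

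*Choice of the radii.* For a finite set $J$ of indices, let $\Gamma_J$ be the matrix with entries
$$\frac{r_i^2+r_j^2-\|v_i-v_j\|^2}{2r_ir_j}\qquad(i,j\in J).$$
Write $r_k=M_k\sqrt t$ with $t\in[0.64,0.81]$. Let $J\subset I_k$ be nonempty, with $\Gamma_J$ positive definite. The off-diagonal part of the last column of $\Gamma_{J\cup\{k\}}$ has the form $(b+tb')/\sqrt t$, with $b,b'$ independent of $t$. Hence
$$t\,\frac{\det\Gamma_{J\cup\{k\}}}{\det\Gamma_J}=t-\langle\Gamma_J^{-1}(b+tb'),b+tb'\rangle=:q_J(t).$$
Here $q_J(t)=t-(c_0+2c_1t+c_2t^2)$ with $c_0,c_2\ge0$ and $c_1^2\le c_0c_2$. If $c_0,c_2\le1/4$, then $1-2c_1\ge1/2$. So $q_J$ always has a coefficient of modulus at least $1/4$.

Consider the $2^N$-tuples $(q_l)$ of polynomials of degree at most two, each having largest coefficient of modulus $1$. They form a compact set, on which $\max_{t\in[0.64,0.81]}\min_l|q_l(t)|$ is continuous and positive. Consequently there is $\kappa\in(0,1)$, depending only on $n$, such that $r_k$ can be chosen to satisfy
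$$|\det\Gamma_{J\cup\{k\}}|\ge\kappa\det\Gamma_J\tag{3.2}$$
for all nonempty $J\subset I_k$ with $\Gamma_J$ positive definite.

*Verification of* (T). The hypothesis of (T) passes to subsets of $J$. Suppose first that $|J|\le n+2$. For $i<k$ in $J$ we have $\|v_i-v_k\|\le r_i+(1+2\gamma)r_k\le r_i+M_k$, so $i\in I_k$. Since
$$\langle u_i,u_j\rangle=\frac{\|z-v_i\|^2+\|z-v_j\|^2-\|v_i-v_j\|^2}{2r_ir_j},$$
the entries of the Gram matrix $G_J$ of the $u_j$, which are bounded by $4$, differ from those of $\Gamma_J$ by at most $3\gamma$. Fix $\gamma$ so small that corresponding principal minors differ by less than $\kappa^{n+2}/2$.

The principal minors of $G_J$ are nonnegative. Thus (3.2), Sylvester's criterion and an induction show that the $l$-th leading minor of $\Gamma_J$ is at least $\kappa^l$. Hence $\det G_J\ge\kappa^{n+2}/2$. This is impossible for $n+2$ vectors of $\mathbb R^{n+1}$, so in all cases $|J|\le n+1$. It also bounds the least eigenvalue of $G_J$ from below in terms of $n$, which gives (T). □

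Given such a covering, set
$$\pi_i(p):=r_i^2-\|p-v_i\|^2,\qquad\pi:=\max_i\pi_i>0,\qquad J(p):=\{i:\pi_i(p)=\pi(p)\}.$$
Locally, only finitely many indices matter in this maximum. The difference $\pi_i-\pi_j$ is affine, with gradient $2(v_i-v_j)$. The point $z(p):=(p,\sqrt{\pi(p)})$ satisfies
$$\|z(p)-v_j\|^2-r_j^2=\pi(p)-\pi_j(p).\tag{3.3}$$
Hence (T) applies to $z(p)$ and $J(p)$. In particular the $v_i$, $i\in J(p)$, are affinely independent.

Let $\mathcal T$ consist of the simplices $\operatorname{co}\{v_i:i\in J(p)\}$, $p\in X$, and their faces. We call $\mathcal T$, together with its balls, a *$\delta$-fine triangulation*. We write $i\in\sigma$ when $v_i$ is a vertex of $\sigma$. The balls of a simplex have a common point, so
$$\|v_i-v_j\|<r_i+r_j\qquad(i,j\in\sigma).\tag{3.4}$$

**Proposition 3.2.** *The family $\mathcal T$ is a locally finite triangulation of $X$. If $\lambda_i(x)$ are the barycentric coordinates of $x$ and $\mu_i:=r_i\lambda_i$, then*
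$$\sum_i|\mu_i(x)-\mu_i(x')|\le C\|x-x'\|\qquad\forall x,x'\in X.\tag{3.5}$$

*Proof.* Local finiteness follows from (3.4), because the radii are bounded and a bounded set contains finitely many centers.

Fix $x$. The functions $q_i:=\|\cdot-x\|^2+\pi_i$ are affine, with gradients $2(v_i-x)$, and $q:=\max_iq_i$ is continuous and coercive. At a minimizer $p$ of $q$, the optimality condition reads $x\in\operatorname{co}\{v_i:i\in J(p)\}$. So $\mathcal T$ covers $X$.

Suppose that $x=\sum\lambda_iv_i=\sum\lambda_i'v_i$ are convex combinations supported in $J(p)$ and $J(p')$. The function $\sum\lambda_iq_i$ is constant, so $q(p)=\sum\lambda_iq_i(p')\le q(p')$. By symmetry equality holds. Thus $\lambda$ is supported in $J(p')$, and $\lambda=\lambda'$ by affine independence. Hence $\mathcal T$ is a simplicial complex.

If $x,x'$ lie in $\operatorname{co}\{v_i:i\in J(p)\}$ and $u_i=(z(p)-v_i)/r_i$, then
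$$x'-x=\sum_i(\mu_i(x)-\mu_i(x'))u_i,$$
and (3.5) follows from (T). In general, cut $[x,x']$ into finitely many segments, each lying in a simplex. □

The *carrier* of a point is the simplex containing it in its relative interior.

The rest of this section is needed only in Section 5. The *dual cell* of $\sigma\in\mathcal T$ is
$$V_\sigma:=\{p:\ i\in J(p)\text{ for all }i\in\sigma\}.$$
It is a nonempty compact convex subset of $\bigcap_{i\in\sigma}B_i$. It lies in the affine subspace $A_\sigma$ on which the $\pi_i$, $i\in\sigma$, coincide. In each simplex we fix a *least vertex*, that is, a vertex of smallest radius.

**Proposition 3.3.** *There is $a\in(0,1)$, depending only on $n$, with the following property. Let $v=v_o$ be the least vertex of $\sigma$ and let $r=r_o$. Then some $p\in V_\sigma$ satisfies*
$$\pi_o(p)\ge ar^2,\qquad(\pi_o-\pi_j)(p)\ge ar(r+r_j)\quad\text{whenever }j\notin\sigma,\ B_j\cap B_o\ne\varnothing.\tag{3.6}$$
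*The boundary $\partial V_\sigma$ of $V_\sigma$ in $A_\sigma$ is the union of the $V_\tau$ with $\tau\supsetneq\sigma$.*

*Proof.* Let $p_0$ maximize $\pi_o$ on $V_\sigma$, and put $z=z(p_0)=(p_0,s)$. Near $p_0$, the set $V_\sigma$ is defined by finitely many affine constraints. The multiplier rule gives
$$p_0=\sum_{j\in J(p_0)}\alpha_jv_j,\qquad\sum_j\alpha_j=1,\qquad\alpha_j\le0\ \text{ for }j\notin\sigma.$$
With $u_j=(z-v_j)/r_j$, the vector $\sum\alpha_jr_ju_j=z-p_0$ has norm $s$. So (T) yields $Cs\ge\sum_{j\in\sigma}|\alpha_j|r_j\ge r$.

Put $b=\gamma r/(2C)$ and $J=\{j:\|z-v_j\|\le r_j+b\}$. For $j\in J$ we have $r_j\ge s-b\ge r/(2C)$. Thus $J$ is finite and, in view of (3.3), (T) applies to $z$ and $J$. By duality there is $\zeta\in\mathbb R^{n+1}$ with $\|\zeta\|\le C$ such that $\langle\zeta,u_j\rangle$ is $0$ for $j\in\sigma$ and $1$ for the other $j\in J$.

Let $\zeta'$ be the component of $\zeta$ in $X$, let $t=b^2/(4Cr)$, and set $p=p_0+t\zeta'$. Then $\pi_o(p)\ge s^2-b^2\ge r^2/(2C^2)$, and
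$$(\pi_o-\pi_j)(p)=\|z-v_j\|^2-r_j^2+2t\langle\zeta,v-v_j\rangle,\qquad v-v_j=r_ju_j-ru_o.$$
For $j\in\sigma$ this vanishes. For the other $j\in J$ it is at least $2tr_j\ge2t(r+r_j)/(3C)$. For $j\notin J$ with $B_j\cap B_o\neq\varnothing$ it is at least
$$b(b+2r_j)-2tC(r+r_j)\ge\frac{b^2}{2r}(r+r_j).$$
This proves (3.6). Since $p\in B_o$, the remaining indices satisfy $\pi_j(p)\le0$. So $p\in V_\sigma$.

A point of $V_\sigma$ at which only the indices of $\sigma$ are active is interior to $V_\sigma$ in $A_\sigma$. If another index $j$ is active, the affine function $\pi_o-\pi_j$ vanishes at that point, is nonnegative on $V_\sigma$ and is positive at $p$. The point then lies in $\partial V_\sigma$. □

## 4 Semismoothness and Inscribed Polyhedra

In [18, Def. 6.5], approximate straightness is inequality (4.1) below with the factor $t(1-t)$ in place of $1-t$. The weaker form does not require directional derivatives, and it is the one we need. The link between semismoothness of a set and of its distance function goes back to [12, 8].

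**Lemma 4.1.** *Let $S$ be semismooth and $f=d_S$. For every $v\in X$ and $\varepsilon>0$ there is $\delta>0$ such that, for $y\in B(v,\delta)$ and $t\in[0,1]$,*
$$|f((1-t)v+ty)-(1-t)f(v)-tf(y)|\le\varepsilon(1-t)\|y-v\|.\tag{4.1}$$

*Proof.* We first check that, as $x\to v$ through points of differentiability of $f$,
$$f(x)-f(v)-\langle\nabla f(x),x-v\rangle=o(\|x-v\|).\tag{4.2}$$
If $x\in S$, then $\nabla f(x)=0$. Otherwise $\nabla f(x)=(x-w)/\|x-w\|\in N^-(S,w)$, where $w$ is the nearest point of $S$ to $x$.

For $v\in S$, the left side of (4.2) is thus $0$ or $\langle\nabla f(x),v-w\rangle$, with $\|w-v\|\le2\|x-v\|$. So Definition 2.1 applies.

For $v\notin S$, take $x_k\to v$ whose nearest points $w_k$ converge to some $w$. Then $w$ is a nearest point to $v$, and $\nabla f(x_k)\to(v-w)/\|v-w\|$. First order expansions of the norm in the inequalities $f(v)\le\|v-w_k\|$ and $f(x_k)\le\|x_k-w\|$ give the two halves of (4.2) along this sequence. Every sequence tending to $v$ has such a subsequence.

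Now let $\varphi(t)=f(v+t(y-v))-f(v)$. By Rademacher's theorem and (4.2), for almost all $y$ near $v$ we have $|t\varphi'(t)-\varphi(t)|\le\varepsilon t\|y-v\|$ for almost all $t\in(0,1)$. Integrating the derivative of $\varphi(t)/t$, we get
$$|\varphi(t)-t\varphi(1)|\le\varepsilon t\log(1/t)\|y-v\|\le\varepsilon(1-t)\|y-v\|.$$
This extends to all $y$ near $v$ by continuity. □

The second part of the next lemma says that each directional derivative $g'(x,\cdot)$ of the interpolant describes $f$ on some nearby ball, with an error which is small relative to the radius of that ball.

**Lemma 4.2.** *Let $f:X\to\mathbb R$, $\varepsilon>0$ and a gauge $\delta\le\varepsilon$ be such that (4.1) holds for all $v\in X$, $y\in B(v,2\delta(v))$ and $t\in[0,1]$. Given a $\delta$-fine triangulation, set*
$$g:=\sum_if(v_i)\lambda_i,\qquad\rho:=\sum_i\mu_i\le\varepsilon,\qquad\alpha:=4(n+2)C\varepsilon.$$

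(a) *One has $|f-g|\le2\varepsilon\rho$ on $X$.*

(b) *For every simplex $\sigma$ there are $y\in\sigma$ and $s\in(0,\varepsilon]$ such that $\mu_i(y)=2Cs$ for all $i\in\sigma$ and, for every $x$ with carrier $\sigma$ and every $u\in B[0,s]$,*
$$g(y+u)=g(y)+g'(x,u),\qquad|f(y+u)-g(y+u)|\le\alpha s.$$

*Proof.* (a) We use induction on the dimension of the carrier $\sigma$ of $x$, the case of a vertex being clear. Let $v_i$ be a vertex of $\sigma$ of largest radius. Write $x=\lambda v_i+(1-\lambda)y$, with $\lambda=\lambda_i(x)$ and $y$ in the opposite face. By (3.4), $\|y-v_i\|<2r_i$. So (4.1) gives
$$|f(x)-g(x)|\le2\varepsilon\lambda r_i+(1-\lambda)|f(y)-g(y)|\le2\varepsilon\big(\lambda r_i+(1-\lambda)\rho(y)\big)=2\varepsilon\rho(x).$$

(b) Let $y\in\sigma$ have barycentric coordinates proportional to $1/r_i$. The $\mu_i(y)$, $i\in\sigma$, then have a common value, which we write $2Cs$. By (3.5) these $\mu_i$ remain positive on $B[y,s]$. Hence each point $y+u$ of this ball lies in a simplex containing $\sigma$, and $g$ is affine on $[y,y+u]$.

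The points $x$ and $y$ belong to the same simplices, and each of these has the same tangent cone at $x$ as at $y$. So $g'(x,\cdot)=g'(y,\cdot)$. Finally, (3.5) gives $\rho\le2(n+1)Cs+Cs$ on $B[y,s]$, and (a) applies. □

For a triangulation $\mathcal T$, let $P_S$ be the union of the simplices all of whose vertices belong to $S$.

**Theorem 4.3.** *Let $S\subset\mathbb R^n$ be nonempty, closed and semismooth, and let $\eta>0$. There is a gauge $\delta$ such that, for every $\delta$-fine triangulation, the inscribed polyhedron $P_S$ is an $\eta$-model of $S$.*

*Proof.* Take $\varepsilon>0$ so small that $\alpha=4(n+2)C\varepsilon<1/10$. By Lemma 4.1, there is a gauge satisfying the assumptions of Lemma 4.2 for $f=d_S$. We also require that $\delta(v)\le d_S(v)$ for $v\notin S$. Then $g\ge0$, the set $P:=P_S$ is the zero set of $g$, and all simplices have diameter at most $2\varepsilon$.

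*Distances.* We claim that
$$d_P\le2g\quad\text{on }X.\tag{4.3}$$
Let $x\notin P$ have carrier $\sigma$, and take $y,s$ from Lemma 4.2(b). Some vertex $v_i$ of $\sigma$ lies outside $S$, so
$$g(y)\ge\lambda_i(y)d_S(v_i)\ge\mu_i(y)\ge2s.$$
Hence $d_S(y)>s$. Moving from $y$ towards a nearest point of $S$, we find a unit vector $u$ with $d_S(y+su)=d_S(y)-s$. Lemma 4.2(b) then gives $g'(x,u)\le-1+2\alpha<-1/2$.

It follows that, for any $x_0$, a minimizer of the coercive function $g+\frac12\|\cdot-x_0\|$ belongs to $P$. Comparing its value with $g(x_0)$ gives (4.3). In particular $P$ is nonempty. By Lemma 4.2(a), we have $d_S\le2\varepsilon^2$ on $P$ and $d_P\le4\varepsilon^2$ on $S$.

*Secants.* Let $x\ne x'$ belong to $P$. Put $c_i=\lambda_i(x)-\lambda_i(x')$ and
$$\theta=\sum_ic_i^+=\sum_ic_i^->0,\qquad z=\theta^{-1}\sum_ic_i^+v_i,\qquad z'=\theta^{-1}\sum_ic_i^-v_i.$$
The points $z,z'$ lie in the carriers of $x,x'$ respectively, hence in $P$. Moreover $x-x'=\theta(z-z')$ and, by (3.5),
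$$\theta\big(\rho(z)+\rho(z')\big)=\sum_ir_i|c_i|\le C\|x-x'\|.$$
Let $w,w'$ be nearest points of $S$ to $z,z'$. By Lemma 4.2(a), $\|w-z\|\le2\varepsilon\rho(z)$ and $\|w'-z'\|\le2\varepsilon\rho(z')$. Therefore
$$\|x-x'-\theta(w-w')\|\le2C\varepsilon\|x-x'\|,\qquad\|w-x\|,\ \|w'-x'\|\le3\varepsilon.$$

*Normals.* Let $x\in P$ have carrier $\sigma$, let $x^*\in N^-(P,x)$ be a unit vector, and take $y,s$ from Lemma 4.2(b). Then $g(y)=0$ and $d_S(y)\le\alpha s$.

If $x'\in P\cap B[y,s]$, then $g'(x,x'-y)=0$. Thus $x+t(x'-y)\in P$ for small $t>0$, and $\langle x^*,x'-y\rangle\le0$. If $w\in S\cap B[y,s/2]$, then $d_P(w)\le2g(w)\le2\alpha s$ by (4.3), so its nearest points in $P$ lie in $B[y,s]$. Hence
$$\langle x^*,w-y\rangle\le2\alpha s\qquad\forall w\in S\cap B[y,s/2].\tag{4.4}$$

Now let $w$ be a nearest point of $S$ to $q:=y+sx^*/5$. We have $\|q-w\|\le s/5+\alpha s$, whence $\|w-y\|\le s/2$. By (4.4), $\langle x^*,q-w\rangle\ge s/5-2\alpha s>0$. The unit normal $w^*:=(q-w)/\|q-w\|\in N^-(S,w)$ therefore satisfies
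$$\langle x^*,w^*\rangle\ge\frac{1-10\alpha}{1+5\alpha}\ge1-15\alpha.$$
So $\|w^*-x^*\|^2\le30\alpha$, while $\|w-x\|\le3\varepsilon$.

For $\varepsilon$ small enough in terms of $\eta$ and $n$, these estimates give (M1)–(M3). □

**Remark 4.4.** Taking the minimum of the gauges, one can use a single triangulation for finitely many semismooth sets. Intersections are then respected exactly: $P_{S\cap S'}=P_S\cap P_{S'}$, with $P_\varnothing=\varnothing$.

**Example 4.5.** Let $S\subset\mathbb R^2$ be the union of the horizontal axis and the graph of $t\mapsto t^4\sin^2(1/t)$, extended by $0$ at $0$. As a union of two $C^1$ curves, it is semismooth. It has arbitrarily small noncontractible loops near the origin, so it is not homeomorphic to a polyhedron. A topological conclusion thus requires a further assumption.

## 5 Triangulation of Stratified Sets

Consider a locally finite partition of $X$ into $C^2$ submanifolds, called strata. We assume that if a stratum $Y$ meets the closure of another stratum $Z$, then $Y\subset\operatorname{cl}Z$ and $\dim Y<\dim Z$. We denote by $T_x$ the tangent space at $x$ to the stratum containing $x$.

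**Definition 5.1.** Such a partition is a Whitney–Verdier stratification if the following conditions hold for every stratum $Y$ and every $v\in Y$.

(W) For each $\varepsilon>0$, one has $d(x-y,T_x)\le\varepsilon\|x-y\|$ for all $y\in Y$ and $x\in X$ near $v$.

(V) For some $K$, one has $d(u,T_x)\le K\|u\|\,\|x-y\|$ for all $y\in Y$ and $x\in X$ near $v$ and all $u\in T_y$.

Every subanalytic subset of $X$ is a union of strata of such a stratification ([23]). So is every set definable in an o-minimal structure on the real field ([14]), and in particular every semialgebraic set. A closed union of strata $S$ is semismooth, because $N^-(S,x)$ is orthogonal to $T_x$ and (W) holds with $y=v$.

In this section a Whitney–Verdier stratification is fixed. The first lemma is a form of the construction of vector fields in [23]. We include the proof because we need an approximation estimate.

**Lemma 5.2.** *Let $U$ be a relatively open subset of an affine subspace with direction $L$. Suppose that*
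$$T_x+L=X,\qquad d(u,T_x\cap L)\le3\,d(u,T_x)\qquad\forall x\in U,\ u\in L.\tag{5.1}$$
*Let $e:U\to L$ be smooth and $\omega:U\to(0,\infty)$ continuous, with $d(e(x),T_x\cap L)<\omega(x)$ on $U$. Then there is a continuous field $\xi:U\to L$ with $\|\xi-e\|<\omega$ which generates a continuous local flow, each trajectory of which stays in one stratum.*

*Proof.* The traces of the strata on $U$ are $C^2$ manifolds with tangent spaces $T_x\cap L$. Let $\Pi_x$ be the orthogonal projection onto $T_x\cap L$. Call a field $\xi$ *rugose* if each point $v$ of its domain has a neighborhood on which $\|\xi(x)-\xi(y)\|\le K\|x-y\|$, for some $K$, whenever $y$ belongs to the stratum of $v$. Such a field is continuous.

Let $U_k$ be the union of the traces of the strata of dimension at most $k$. It is closed in $U$. Suppose that a rugose field $\xi$ with $\xi(x)\in T_x\cap L$ and $\|\xi-e\|<\omega$ has been defined on $U_k$. If $U_k$ is empty, take $\xi(x)=\Pi_xe(x)$ on $U_{k+1}$.

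Otherwise, Whitney's extension procedure ([21, Ch. VI]) gives an extension $\tilde\xi:U\to L$ which is smooth off $U_k$. Its value at $x$ is a convex combination of values of $\xi$ at points whose distance to $x$ is at most a fixed multiple of $d(x,U_k)$. Let $v\in U_k$, and let $x,y\in U$ be near $v$, with $y$ in the stratum of $v$. By rugosity, (V) and (5.1),
$$\|\Pi_x\tilde\xi(x)-\xi(y)\|\le\|\tilde\xi(x)-\xi(y)\|+d(\xi(y),T_x\cap L)\le K'\|x-y\|.$$
The field $x\mapsto\Pi_x\tilde\xi(x)$ is of class $C^1$ on the manifold $U_{k+1}\setminus U_k$. It is therefore a rugose extension of $\xi$ to $U_{k+1}$. By continuity, its distance to $e$ is less than $\omega$ on an open neighborhood $O$ of $U_k$ in $U_{k+1}$.

Take a smooth function $\chi:U\to[0,1]$ equal to $1$ near $U_k$ and to $0$ on $U_{k+1}\setminus O$. The field
$$x\mapsto\Pi_x\big(\chi(x)\tilde\xi(x)+(1-\chi(x))e(x)\big)$$
has the required properties on $U_{k+1}$. After finitely many steps, $\xi$ is defined on $U$.

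Through each $v\in U$ passes an integral curve lying in the stratum of $v$, since $\xi$ is tangent to its trace and locally Lipschitzian there. By rugosity and Gronwall's inequality, any integral curve through $v$ locally coincides with this one. Thus solutions are unique and stay in their strata. A continuous field with unique solutions has a continuous local flow ([11, Ch. V, Thm 2.1]). □

For a simplex $\sigma$, let $Y_\sigma$ be the stratum of its least vertex. By convention, the cone over the empty set is a point.

**Lemma 5.3.** *There is a gauge $\delta$ such that every simplex $\sigma$ of every $\delta$-fine triangulation has the following properties.*

(a) *All the vertices of $\sigma$ belong to $\operatorname{cl}Y_\sigma$.*

(b) *There is a homeomorphism of the cone over $\partial V_\sigma$ onto $V_\sigma$ which is the identity on the base, sends the apex into $Y_\sigma$, and sends the rest of each generator into the stratum of its base point.*

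*Proof.* With $a$ as in Proposition 3.3, put $\varepsilon=a/(200C)$ and $\beta=6C\varepsilon=0.03a$. For $v$ in a stratum $Y$, choose $\delta(v)$ so small that:

(i) every stratum meeting $B(v,4\delta(v))$ has $Y$ in its closure;

(ii) the inequality in (W) holds for $x,y\in B(v,4\delta(v))$, $y\in Y$;

(iii) there is an $\varepsilon$-Lipschitzian map $\varphi:T_v\cap B[0,2\delta(v)]\to T_v^\perp$ with $\varphi(0)=0$ and $v+u+\varphi(u)\in Y$ for all $u$ in its domain.

Let $v=v_o$ be the least vertex of $\sigma$, and put $r=r_o$, $Y=Y_\sigma$. By (3.4), $v\in B(v_i,2r_i)$ for all $i\in\sigma$. So (a) follows from (i). We prove (b) in three steps.

*Transversality.* Let $L$ be the direction of $A_\sigma$ and $Q$ the orthogonal projection onto $L^\perp$. This last space is spanned by the vectors $e_i:=(v-v_i)/r_i$, where $i\in\sigma$, $i\ne o$. At a point $z(p)$ with $p\in V_\sigma$ we have $e_i=u_i-(r/r_i)u_o$. Hence (T) gives $\sum|\alpha_i|\le C\|\sum\alpha_ie_i\|$.

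Let $x\in B(v,2r)$. Then $\|x-v_i\|<4r_i$ for $i\in\sigma$. Applying (ii) at $v_i$ and at $v$, we get $d(e_i,T_x)\le6\varepsilon$. Therefore
$$d(w,T_x)\le\beta\|w\|\qquad\forall w\in L^\perp.\tag{5.2}$$
Thus projecting $L^\perp$ onto $T_x$ and then back onto $L^\perp$ differs from the identity by at most $\beta<1/2$. It follows that $Q$ has a linear right inverse $R_x:L^\perp\to T_x$ of norm at most $2$.

In particular $T_x+L=X$. If $u\in L$ has projection $u'$ on $T_x$, then $u'-R_xQu'\in T_x\cap L$ and $\|Qu'\|\le\|u'-u\|$. This proves (5.1) on $A_\sigma\cap B(v,2r)$.

*A center lying in $Y$.* Take $p$ as in Proposition 3.3, and let $p_1$ be its orthogonal projection on $v+T_v$. Then $\|p-p_1\|$ and $\|p_1-v\|$ are less than $r$, and $\pi_o(p_1)\ge\pi_o(p)$. Since $p-p_1$ is orthogonal to $T_v$, (5.2) gives $\|Q(p-p_1)\|\le\beta r$. The map
$$w\mapsto Q(p-p_1)-Q\varphi(p_1-v+R_vw)$$
is a contraction of $L^\perp\cap B[0,r/2]$, with values of norm at most $(\beta+2\varepsilon)r$. With $w$ its fixed point, set
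$$c:=p_1+R_vw+\varphi(p_1-v+R_vw).$$
Then $c\in Y$ and $\|c-p_1\|\le3\beta r$. Also $Q(c-p)=0$, so that $c\in A_\sigma$. Moreover
$$\pi_o(c)\ge(a-9\beta)r^2\ge\tfrac23ar^2.\tag{5.3}$$

We claim that
$$(\pi_o-\pi_j)(c)\ge\tfrac13ar(r+r_j)\qquad\text{whenever }j\notin\sigma,\ B_j\cap B_o\ne\varnothing.\tag{5.4}$$
Suppose first that $r_j\ge r$, or that $r_j<r$ and $v_j\in Y$. Condition (ii), applied at $v_j$ in the former case and at $v$ in the latter, gives $d(v-v_j,T_v)\le\varepsilon(r+r_j)$. Hence
$$2|\langle c-p,v-v_j\rangle|\le2(3\beta+\varepsilon)r(r+r_j),$$
and (5.4) follows from (3.6).

Suppose now that $r_j<r$ and $v_j\notin Y$. By (i) at $v$, the stratum of $v_j$ has larger dimension than $Y$. By (i) at $v_j$, the ball $B_j$ therefore misses $Y$. So $\pi_j(c)\le0$, and (5.4) follows from (5.3).

By (5.3) and (5.4), the function $\pi_o$ and the differences $\pi_o-\pi_j$ appearing in (5.4) remain positive on $B[c,ar/12]$. Consequently
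$$A_\sigma\cap B[c,ar/12]\subset V_\sigma\subset B[c,2r].\tag{5.5}$$

*The cone structure.* If $L=\{0\}$, then $V_\sigma=\{c\}$ and we are done. Otherwise let $U=(A_\sigma\cap B(v,2r))\setminus\{c\}$. Since $c\in Y$, (ii) and (5.1) give $d(x-c,T_x\cap L)\le3\varepsilon\|x-c\|$ on $U$. Lemma 5.2 provides a field $\xi$ on $U$ with
$$\|\xi(x)-(x-c)\|<4\varepsilon\|x-c\|.$$

Let $m$ be the Minkowski functional of $V_\sigma$ with center $c$, so that $V_\sigma=\{m\le1\}$ and $\partial V_\sigma=\{m=1\}$ in $A_\sigma$. By (5.5), $m$ is Lipschitzian with rate $12/(ar)$, and $\|x-c\|\le2r\,m(x)$. The derivative of $m$ at $x$ in the direction $x-c$ is $m(x)$. Along a trajectory of $\xi$ we thus have, almost everywhere,
$$\Big|\frac{d}{dt}\log m-1\Big|\le\frac{96\varepsilon}{a}<\frac12.$$

The sets $\{m_0\le m\le1\}$ with $m_0>0$ are compact in $U$. Hence every trajectory through a point of $V_\sigma\setminus\{c\}$ meets $\partial V_\sigma$ exactly once. Also, the trajectories issued from $\partial V_\sigma$ exist for all negative times and tend uniformly to $c$. The flow therefore extends to a continuous map $\partial V_\sigma\times[-\infty,0]\to V_\sigma$, which induces a bijection of the cone over $\partial V_\sigma$ onto $V_\sigma$. By compactness this is a homeomorphism. Since trajectories stay in their strata, it has the required properties. □

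**Theorem 5.4.** *Let a Whitney–Verdier stratification of $\mathbb R^n$ and $\eta>0$ be given. There is a gauge $\delta$ such that, for every $\delta$-fine triangulation, some homeomorphism $h$ of $\mathbb R^n$ satisfies $\|h(x)-x\|\le\eta$ for all $x$, and $h(P_S)=S$ for every closed union of strata $S$.*

*Proof.* Take $\delta\le\eta/3$ as in Lemma 5.3. Let $b_\sigma$ be the barycenter of $\sigma$. Let $D_\sigma$ be the union of the simplices $\operatorname{co}\{b_{\sigma_0},\dots,b_{\sigma_k}\}$ with $\sigma\subset\sigma_0\subsetneq\dots\subsetneq\sigma_k$. It is a cone with apex $b_\sigma$ and base
$$\partial D_\sigma:=\bigcup_{\tau\supsetneq\sigma}D_\tau.$$
The sets $D_\sigma\setminus\partial D_\sigma$ form a partition of $X$. By Proposition 3.3, so do the sets $V_\sigma\setminus\partial V_\sigma$.

We construct compatible homeomorphisms $h:D_\sigma\to V_\sigma$, by decreasing induction on $\dim\sigma$, such that
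$$h(x)\in Y_\tau\quad\text{when }x\text{ has carrier }\tau.\tag{5.6}$$
The maps already constructed define a continuous bijection, hence a homeomorphism, of the compact set $\partial D_\sigma$ onto $\partial V_\sigma$. Both sets are empty if $\dim\sigma=n$. Extend this map to the cones and compose with the homeomorphism of Lemma 5.3(b). Then $h(b_\sigma)\in Y_\sigma$. If $x\in\partial D_\sigma$, its carrier contains $\sigma$, so all the points of $(b_\sigma,x]$ have the same carrier as $x$. Their images lie in the stratum of $h(x)$. Thus (5.6) is preserved.

The resulting map $h$ is a bijection of $X$. It is a homeomorphism, because $(D_\sigma)$ and $(V_\sigma)$ are locally finite closed coverings. Every $x$ belongs to $D_{\{v_i\}}$ for some vertex $v_i$. Then $\|x-v_i\|\le2\eta/3$ and $h(x)\in B_i$, so $\|h(x)-x\|\le\eta$.

Finally, let $S$ be a closed union of strata and let $x$ have carrier $\tau$. By Lemma 5.3(a), all the vertices of $\tau$ lie in $S$ if, and only if, $Y_\tau\subset S$. By (5.6), this means that $x\in P_S$ if, and only if, $h(x)\in S$. □

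Taking the smaller of the gauges of Theorems 4.3 and 5.4, we obtain the following statement.

**Corollary 5.5.** *Let $S\subset\mathbb R^n$ be nonempty and closed, and either subanalytic or definable in an o-minimal structure on the real field. For every $\eta>0$ there are an inscribed $\eta$-model $P$ of $S$ and a homeomorphism of $\mathbb R^n$ which moves each point by at most $\eta$ and carries $P$ onto $S$.*

## 6 Regularity of Multimappings

Let $\Phi:\mathbb R^p\rightrightarrows\mathbb R^q$ have a closed graph. Its modulus of metric regularity $\operatorname{reg}\Phi(z)$ at $z\in\operatorname{gph}\Phi$ is the infimum of the $\kappa>0$ such that $d(x,\Phi^{-1}(y))\le\kappa\,d(y,\Phi(x))$ for $(x,y)$ near $z$. Mordukhovich's criterion ([20, Thm 9.43]) states that
$$\operatorname{reg}\Phi(z)=\sup\{\|y^*\|/\|x^*\|:\ 0\ne(x^*,y^*)\in N(\operatorname{gph}\Phi,z)\}\in[0,\infty].\tag{6.1}$$
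One says that $\Phi$ is *strongly regular* at $z$ if this modulus is finite and no two distinct points of the graph near $z$ have the same second component. Equivalently, $\Phi^{-1}$ has a single-valued Lipschitzian localization there.

**Corollary 6.1.** *Let the graph of $\Phi$ be closed and semismooth, and let $\bar z\in\operatorname{gph}\Phi$. Let $\Phi_k$ be multimappings whose graphs are $\eta_k$-models of $\operatorname{gph}\Phi$ with $\eta_k\to0$, as provided by Theorem 4.3. Then*
$$\operatorname{reg}\Phi(\bar z)=\limsup_{k\to\infty,\ z\to\bar z,\ z\in\operatorname{gph}\Phi_k}\operatorname{reg}\Phi_k(z).$$
*If $\Phi$ is strongly regular at $\bar z$, there is a neighborhood $W$ of $\bar z$ such that, for all large $k$, $\Phi_k$ is strongly regular at every point of $W\cap\operatorname{gph}\Phi_k$.*

*Proof.* The quotient in (6.1) is continuous from the unit sphere into $[0,\infty]$. The formula thus follows from the convergence of the normal cones in Lemma 2.3.

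If $\Phi$ is strongly regular at $\bar z$, the cone $\operatorname{Ptg}(\operatorname{gph}\Phi,\bar z)$ contains no unit vector of the form $(u,0)$. By Lemma 2.3 and compactness, the same holds for $\operatorname{Ptg}(\operatorname{gph}\Phi_k,z)$ when $k$ is large and $z$ is near $\bar z$. Hence distinct points of $\operatorname{gph}\Phi_k$ near such a $z$ have distinct second components. The first assertion gives the finiteness of $\operatorname{reg}\Phi_k(z)$. □

Semismoothness cannot be replaced in Theorem 4.3 by a Lipschitz condition.

**Example 6.2.** There are compact connected smooth $5$-manifolds $M_1,M_2$ without boundary which are homeomorphic but not piecewise linearly homeomorphic ([13]). Embed them in some $\mathbb R^m$. By Sullivan's theorem ([22]), there is a bi-Lipschitz homeomorphism $F:M_1\to M_2$. Let $\ell$ be a Lipschitz rate of $F$. We show that $S:=\operatorname{gph}F$ has no $\eta$-model for small $\eta$.

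Suppose that $P_k$ are $\eta_k$-models of $S$ with $\eta_k\to0$. They are compact. For $x=(x_1,x_2)$ near $S$, let $\psi(x)$ be the nearest point of $M_1$ to $x_1$. The map $\psi$ is smooth.

For large $k$, $\psi$ is bi-Lipschitz on $P_k$. Otherwise there are, along a subsequence, distinct $x_k,x_k'\in P_k$ with $\|\psi(x_k)-\psi(x_k')\|=o(\|x_k-x_k'\|)$. Since $\psi$ is injective on $S$, we may assume that both sequences converge to the same $z\in S$. By (M2) we get a unit vector $(u_1,u_2)\in\operatorname{Ptg}(S,z)$ in the kernel of $\psi'(z)$. But $u_1$ is tangent to $M_1$, so that $\psi'(z)(u_1,u_2)=u_1$, while $\|u_2\|\le\ell\|u_1\|$. This is a contradiction.

For large $k$, $\psi$ also maps $P_k$ onto $M_1$. Otherwise the proper compact subset $\psi(P_k)$ of $M_1$ has, at some point $\psi(x_k)$, a unit Fréchet normal $\zeta_k$ tangent to $M_1$. Then $\psi'(x_k)^T\zeta_k\in N^-(P_k,x_k)$. By Lemma 2.3, $S$ has a limiting normal $(\zeta,0)$ with $\zeta$ a unit vector tangent to $M_1$. But for any Fréchet normal $(\zeta_1,\zeta_2)$ to $S$, hence for any limiting one, the component of $\zeta_1$ tangent to $M_1$ has norm at most $\ell\|\zeta_2\|$. This is again a contradiction.

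Thus $\psi:P_k\to M_1$ is a homeomorphism and a smooth immersion on each simplex, that is, a smooth triangulation of $M_1$. By symmetry, $P_k$ also triangulates $M_2$ smoothly. By the uniqueness of smooth triangulations ([24]), the two manifolds are piecewise linearly homeomorphic, contrary to their choice.
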